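# Two Shifts per Relay Achieve the Unicast Capacity of Linear Deterministic Shift Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shift model of Avestimehr, Diggavi and Tse, every link shifts a $q$-bit word and every receiver adds the incoming words modulo two. Known algorithms attain the unicast capacity with relays that forward an unstructured subset of their bits. We ask how many contiguous blocks of bits a relay has to move, and show that the answer is two. Every full-duplex shift network, with or without cycles, has a time-invariant, zero-error scheme of rate equal to its capacity in which each relay copies at most two blocks from the word it last received. For $N$ nodes, a deterministic algorithm finds this scheme and a minimum cut in time $\tilde O(N^6q)$, which is nearly linear in the number of signal levels. The number two cannot be lowered, even at the price of a constant factor in rate. On a family of layered networks, relays that apply one fixed shift and an arbitrary fixed mask achieve only an $O(1/\log N)$ fraction of the capacity.

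## I. Introduction

The deterministic model of Avestimehr, Diggavi and Tse [1] describes broadcast and interference in a wireless network without noise. A signal is a word of $q$ bits, ordered by significance. A link of gain $n$ delivers the $n$ most significant bits of the sender to the $n$ least significant levels of the receiver, and bits that meet on a level are added modulo two. For example, with $q=5$ and $n=3$, the word $(a,b,c,d,e)$ arrives as $(0,0,a,b,c)$. The unicast capacity $C$ of such a network is the minimum rank of a cut [1].

For layered networks, Amaudruz and Fragouli [2] showed that the capacity is attained by $C$ linearly independent paths, along which relays simply forward bits. Shi and Ramamoorthy [3] gave a faster search for these paths. Tabatabaei Yazdi and Savari [4] and Goemans, Iwata and Zenklusen [5] obtained forwarding schemes by matroid methods. Networks that are not layered are treated in [3] by time expansion, which may produce a time-varying scheme, and by Kim and Médard [6] through linear coding.

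A relay in [3] is given a set of levels to read and a set of levels to write, and it may join them by any bijection. Nothing in these algorithms prevents the two sets from being scattered over the word. The channel itself acts on whole intervals of levels, and shift-and-forward strategies are known to be optimal in some small networks, such as the two-way relay channel [7]. This leads to our question: *how many contiguous blocks must a relay move for the network to reach its capacity?* We know of no earlier bound that is independent of $q$.

We prove three results for the shift model.

1. Two blocks per relay suffice, for every topology and all gains (Theorem 2). A relay is then described by $O(\log q)$ bits.
2. Such a scheme can be found deterministically in time $\tilde O(N^6q)$, or $\tilde O(N^3M^3q)$ if the network is layered with at most $M$ nodes per layer (Theorem 1).
3. One shift per relay, even with an arbitrary mask, can lose a factor $\Omega(\log N)$ (Theorem 3).

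For fixed $N$, the worst-case running time bound of [3] grows as $q^5$, and that of [5] as $q^3$ up to a logarithm. Randomized linear matroid intersection [8] lowers the exponent to that of matrix multiplication. These methods accept arbitrary binary channel matrices, and their bounds are better than ours when $N$ is large relative to $q$. Our gain is in the structure of the scheme and in the dependence on $q$.

The construction draws on several earlier ideas. Placing an identity matrix beside the channel matrix is the usual matroid representation of a linking system, as in [5]. Splitting each user into two parts that are decoded successively is the rate splitting of Rimoldi and Urbanke [9] and Grant, Rimoldi, Urbanke and Whiting [10] for multiple-access channels. We apply one such split jointly to the receiver and the transmitter of a relay. The splits are found with labels and a gap argument in the manner of push-relabel algorithms [11], [12]. The fast implementation adapts the recursion of Beckermann and Labahn [13].

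Two results from combinatorics are related. Van den Heuvel and Thomassé [14] assign cyclic intervals to the elements of a matroid so that every position carries an independent set. There the positions do not interact, whereas unequal gains couple the levels of a shift network. A contrast between one and two outgoing arcs per node is known for congestion in wireline flows [15]. We use neither result.

Section II fixes the model and Section III presents the algorithm. Section IV proves the three theorems, and Section V lists what remains open.

## II. Notations and Definitions

A *shift network* has a set $V$ of $N$ nodes (the super nodes of [3]). These are a source $S$, a destination $D$ and $N-2$ relays. Let
$$R=\mathbb F_2[z]/(z^q).$$
A *word* is an element of $R$. Its *level* $j$ is the coefficient of $z^j$, and level $0$ is the most significant. We write $[a,b)$ for the possibly empty interval $\{a,\dots,b-1\}$. Spans, ranks and dimensions are over $\mathbb F_2$.

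In slot $t=0,1,\dots$, each node $u$ sends a word $x_u[t]$, and each node $v$ receives
$$y_v[t]=\sum_{u\ne v} z^{\,q-n_{uv}}\,x_u[t].$$
Here $n_{uv}\in\{0,\dots,q\}$ is the gain from $u$ to $v$, and gain $0$ means that there is no link. The network is *layered* if its nodes are arranged in layers, with $S$ alone in the first and $D$ alone in the last, so that every link goes from one layer to the next.

For any $U\subseteq V$, let $\rho(U)$ be the rank of the map from $(x_u)_{u\in U}$ to $(y_v)_{v\notin U}$. The set $U$ is a *cut* if $S\in U$ and $D\notin U$. By [1], the capacity is
$$C=\min\{\rho(U): U\text{ is a cut}\}.$$
Links into $S$ and out of $D$ cross no cut, so we delete them. Our schemes remain valid when these links are present, because $S$ will ignore its receiver and $D$ will be silent.

A *masked shift* is specified by a set $J$ of levels and an integer $\sigma$. It copies level $j$ to level $j+\sigma$ for each $j\in J$, and outputs zero elsewhere. It is a *block move* if $J$ is an interval. A *two-block map* is a sum of at most two block moves with disjoint sources and disjoint targets. A relay $v$ *applies* a map $\varphi_v$ if $x_v[0]=0$ and $x_v[t+1]=\varphi_v(y_v[t])$ for all $t$.

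In a layered network, join a transmit level to a receive level by an edge whenever a link carries the former to the latter. Following [2], [3], a family of $k$ paths from $S$ to $D$ is *linearly independent* if, between each pair of consecutive layers, the ends of its $k$ edges index a submatrix of rank $k$ of the channel matrix.

The notation $\tilde O$ hides factors polynomial in $\log(Nq)$.

## III. The Algorithm

### A. Algorithm Outline

Each transmit level and each receive level gives a vector in $R^V$. We put these vectors in order and select a basis greedily. A node writes on its selected transmit levels and reads its unselected receive levels. It therefore reads as many levels as it writes exactly when $q$ of its $2q$ vectors are selected.

The order is controlled by one counter per node, and it always keeps the vectors of a node in at most two consecutive groups. This forces the selected levels to form intervals. A relay with fewer than $q$ selected vectors increments its counter, which moves one of its vectors earlier. The algorithm stops when every relay has exactly $q$.

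### B. Preliminaries

Let $e_v\in R^V$ be the unit vector of node $v$, and let
$$h_v=\sum_{u\ne v}z^{\,q-n_{vu}}e_u.$$
The channel is then $y=\sum_v x_vh_v$.

**Definition 1 (lists).** Put $Q=2q$. The *list* of $v$ consists of the $Q$ *items*
$$z^{q-1}e_v,\ \dots,\ ze_v,\ e_v,\qquad z^{q-1}h_v,\ \dots,\ zh_v,\ h_v.$$
The first half are its *receive items* and the second half its *transmit items*. Items are regarded as distinct even when they are equal as vectors.

**Lemma 1.** For every $U\subseteq V$, the items of the nodes in $U$ span a space of dimension $q|U|+\rho(U)$.

*Proof.* The receive items span the $q|U|$ coordinates that belong to $U$. Modulo these coordinates, the transmit items are the columns of the matrix that defines $\rho(U)$. ∎

**Definition 2 (order and selection).** Each node $v$ has a nonnegative integer *counter* $\theta_v$. Write $\theta_v=kQ+s$ with $0\le s<Q$. The first $s$ items of its list lie in *tier* $k+1$, and the others lie in tier $k$. The items of $v$ in a tier $\ell$ form the *cell* $(\ell,v)$, which may be empty.

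Cells are ordered by decreasing tier, with ties broken by a fixed order of the nodes. Inside a cell, items keep their list order. An item is *selected* if it is not in the span of the items before it. Let $r_v$ be the number of selected items of $v$, and put
$$A_v=\{j: z^jh_v\text{ is selected}\},\qquad Z_v=\{j: z^je_v\text{ is selected}\},\qquad B_v=[0,q)\setminus Z_v.$$

The items of each node thus appear in list order and occupy at most two cells. Also,
$$|A_v|-|B_v|=r_v-q. \tag{1}$$
The next two lemmas hold for all values of the counters.

**Lemma 2.** Suppose that every node $v$ sends zero outside $A_v$. Then the channel is a linear bijection from the bits sent on the sets $A_v$ to the bits received on the sets $B_v$.

*Proof.* The receive items span $R^V$, so the selected items form a basis of $R^V$. The selected receive items span the subspace of vectors that vanish on all the sets $B_v$. Hence the selected transmit items form a basis of the quotient by this subspace, which is the assertion. ∎

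**Lemma 3.** If the transmit items of $v$ lie in one cell, then $A_v=[0,\alpha)$ for some $\alpha$. Otherwise $A_v$ is the union of such an interval and one further interval. The same holds for the receive items and $Z_v$.

*Proof.* Multiplying an item by $z$ gives zero or an earlier item of the same list. So the span of every initial segment of the order is closed under multiplication by elements of $R$.

Let $w$ be $e_v$ or $h_v$, and let $z^{b-1}w,\dots,z^aw$ be the items of that half of the list that lie in a given cell. Let $W$ be the span of all items before them. Suppose that one of them, $z^jw$, is not selected. Then
$$(1+zp(z))\,z^jw\in W$$
for some polynomial $p$. Since $1+zp(z)$ is a unit of $R$, we get $z^jw\in W$. Hence $z^iw\in W$ for all $i\ge j$, and none of these items is selected.

The selected exponents in $[a,b)$ therefore form an interval that starts at $a$. A half of the list that lies in one cell has the single range $[0,q)$. A half that meets two cells has two ranges, $[\tau,q)$ and $[0,\tau)$. The lemma follows. ∎

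### C. The Promotion Algorithm

To *promote* a relay is to increase its counter by one. Table I gives the algorithm.

**Table I**

| Step | Action |
|---|---|
| 1 | Set $\theta_S=NQ$. Set $\theta_v=q$ for every $v\ne S$. |
| 2 | While some relay $v$ has $r_v<q$, promote any such relay. |
| 3 | Output the sets $A_v$ and $B_v$ for all nodes. |

For example, take the line $S\to v\to D$ with $q=3$ and gains $3$ and $2$, and order the nodes as $S,v,D$. Initially $r_v=0$. At $\theta_v=6$, the transmit items of $v$ have passed the receive items of $D$, and $r_v=2$. At $\theta_v=19$, the item $z^2e_v$ has passed the items of $S$, and $r_v=3$. The output has $A_S=B_v=A_v=\{0,1\}$ and $B_D=\{1,2\}$.

**Lemma 4.** Throughout the algorithm, $r_v\le q$ for every relay $v$.

*Proof.* Initially all receive items lie in tiers at least $1$, and they span $R^V$. The transmit items of the relays lie in tier $0$, so none of them is selected. Thus the claim holds after Step 1.

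Now promote $v$ from $\theta_v=kQ+s$. The first item of cell $(k,v)$ moves to the end of cell $(k+1,v)$, passing only items of other nodes. Each item that it passes gains a predecessor, and so cannot change from unselected to selected. All remaining items, apart from the one that moved, keep the same set of predecessors.

Hence $r_v$ rises by at most one, and no other $r_u$ rises. Since $v$ is promoted only when $r_v<q$, the claim is preserved. ∎

Say that a node $v$ *straddles* an integer $k$ if $(k-1)Q<\theta_v<kQ$. A node straddles at most one integer. The source straddles none, and the destination straddles only $1$.

**Lemma 5.** If no node straddles $k$, then the set $U_k=\{v:\theta_v\ge kQ\}$ satisfies
$$\sum_{v\in U_k}(r_v-q)=\rho(U_k).$$

*Proof.* The items of $U_k$ lie in tiers at least $k$, and all other items lie in tiers at most $k-1$. So the items of $U_k$ form an initial segment of the order. The number selected from this segment is its rank, which is given by Lemma 1. ∎

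### D. Accelerating the Algorithm

Recomputing the greedy basis after each promotion would be too slow. Instead, we maintain the dimension of the span of each initial sequence of cells. These spans only grow, because items only move earlier. The following lemma handles one of them.

**Lemma 6.** Let $w_1,\dots,w_s\in R^n$ include the $n$ unit vectors, where $n\le M$ and $s\le 2M$. Start with $t_1=\dots=t_s=q$, and let an *insertion* decrease one positive $t_i$ by one. There is a deterministic procedure that reports the dimension of
$$W=\sum_i R\,z^{t_i}w_i$$
after each insertion, before it sees the next one. Its total cost is $M^3sq$ times a factor polynomial in $\log(sq)$.

*Proof.* Lift the $w_i$ to vectors of polynomials, and work over the power series ring $\mathcal O=\mathbb F_2[[z]]$. Let $\mathcal M$ be the $\mathcal O$-module generated by the vectors $z^{t_i}w_i$. It contains $z^q\mathcal O^n$, and $W=\mathcal M/z^q\mathcal O^n$. Write
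$$[\,z^{t_1}w_1\ \cdots\ z^{t_s}w_s\,]=E\,\Gamma,$$
where the columns of $E$ form an $\mathcal O$-basis of $\mathcal M$. Initially $E=z^qI$ and $\Gamma=[\,w_1\cdots w_s\,]$. The procedure works only with $\Gamma$.

Consider an insertion at index $i$. If column $i$ of $\Gamma$ is zero modulo $z$, then the new generator already lies in $\mathcal M$. The dimension is unchanged, and we divide that column by $z$.

Otherwise, apply row operations over $\mathbb F_2$ to make column $i$ congruent modulo $z$ to a unit vector, say the $p$-th. This amounts to a change of the basis $E$. Now $z^{t_i}w_i=E_p+z\mu$ for some $\mu\in\mathcal M$, so the new generator is $E_p/z+\mu$. A basis of the new module is obtained by replacing $E_p$ with $E_p/z$. The dimension rises by one. We multiply row $p$ of $\Gamma$ by $z$, and then divide column $i$ by $z$.

In both cases the step is determined by $i$ and $\Gamma\bmod z$. By induction, $k$ insertions replace $\Gamma$ with $T\Gamma\Delta^{-1}$. Here $T$ is a polynomial matrix of degree at most $k$, and $\Delta$ is diagonal with entries $z^\delta$, $0\le\delta\le k$. Given the inserted indices, the matrices $T$ and $\Delta$ and all $k$ changes of dimension depend only on $\Gamma\bmod z^k$.

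For $k$ a power of two, the following routine takes $\Gamma\bmod z^k$, serves the next $k$ insertions and returns $(T,\Delta)$. If $k=1$, it performs the step above. Otherwise it does the following.

1. Call itself on $\Gamma\bmod z^{k/2}$, obtaining $(T_1,\Delta_1)$.
2. Compute $T_1\Gamma\Delta_1^{-1}\bmod z^{k/2}$. The precision suffices because the exponents in $\Delta_1$ are at most $k/2$.
3. Call itself on this matrix, obtaining $(T_2,\Delta_2)$.
4. Return $(T_2T_1,\Delta_1\Delta_2)$.

Each insertion is read and answered at a leaf of the recursion, so no later insertion needs to be known. Polynomials of degree $k$ over $\mathbb F_2$ can be multiplied in $O(k\log k\log\log k)$ operations [16]. The cost therefore satisfies
$$c(k)\le 2c(k/2)+O(M^3k\log k\log\log k).$$
There are at most $sq$ insertions. Taking $k$ to be the least power of two with $k\ge sq$ proves the bound. ∎

## IV. Algorithm Analysis

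### A. Complexity Analysis

**Theorem 1.** On every shift network, the algorithm stops after fewer than $4N^2q$ promotions. It has a deterministic implementation that runs in time $\tilde O(N^6q)$. On a layered shift network with at most $M$ nodes per layer, the time is $\tilde O(N^3M^3q)$.

*Proof.* We first show that no counter exceeds $(2N-2)Q$. Otherwise, at some moment a relay $v$ has $\theta_v=(2N-2)Q$ and $r_v<q$. Consider the $N-2$ integers $N+1,\dots,2N-2$. None of them is straddled by $S$, $D$ or $v$, and there are only $N-3$ other nodes. So one of them, say $k$, is straddled by no node.

The set $U_k$ contains $v$ and consists only of relays. By Lemma 4, the sum in Lemma 5 is negative, which contradicts $\rho(U_k)\ge0$. The number of promotions is therefore at most $(N-2)(2N-2)Q<4N^2q$.

Only the tiers $0,\dots,2N-2$ are used, so there are fewer than $2N^2$ cells. For each cell $c$, let $W_c$ be the span of the items in $c$ and in all earlier cells. Each item joins this generating set at most once and never leaves it. The items of a node join in list order. Thus Lemma 6, applied to the $2N$ vectors $e_v$ and $h_v$, maintains $\dim W_c$ in total time $\tilde O(N^4q)$, including the initialization. All cells together take time $\tilde O(N^6q)$.

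The number of selected items in a cell is the difference of two consecutive values $\dim W_c$. So all the $r_v$ can be read off with $O(N)$ arithmetic operations per promotion, which adds $\tilde O(N^3q)$ to the time.

In a layered network, every nonzero item is supported on a single layer. Each $W_c$ is then a direct sum over the layers. The summand of a layer involves only the vectors $e_v$ of that layer and the vectors $h_u$ of the preceding layer. Applying Lemma 6 to each summand costs $\tilde O(NM^3q)$ per cell, which gives the second bound. ∎

### B. Proof of Correctness

Let $\varphi_v$ be the map that copies the levels in $B_v$ to the levels in $A_v$ in increasing order.

**Theorem 2.** On every shift network, with or without cycles, the output of the algorithm has the following properties.

1. $A_S=[0,C)$ and $B_D=[q-C,q)$. A minimum cut can be read from the final counters.
2. Every relay has $|A_v|=|B_v|$, and $\varphi_v$ is a two-block map.
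3. Let the source write $C$ fresh bits on $A_S$ in every slot, and let each relay apply $\varphi_v$. Reading only $B_D$, the destination recovers the bits of slot $t$ without error by the end of slot $t+(N-2)q$.
4. If the network is layered, the sets $A_v$ and $B_v$ are exactly the levels used by a family of $C$ linearly independent paths.

*Proof.* By Lemma 4 and the stopping rule, every relay ends with $r_v=q$. Put $K=r_S-q$.

*Part 1.* For any cut $U$, the selected items of $U$ are independent, and there are $q|U|+K$ of them. Lemma 1 gives $K\le\rho(U)$.

Among the $N-1$ integers $2,\dots,N$, the relays straddle at most $N-2$, while $S$ and $D$ straddle none. Choose one, say $k$, that no node straddles. Then $U_k$ is a cut, and Lemma 5 gives $K=\rho(U_k)$. Hence $K=C$, and $U_k$ is a minimum cut.

No link enters $S$, so its receive items are the only items with a nonzero coordinate at $S$. All of them are therefore selected. This gives $B_S=\emptyset$ and $|A_S|=C$.

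Since $h_D=0$, we have $A_D=\emptyset$. Since $\sum_v r_v=Nq$, it follows that $|Z_D|=r_D=q-C$. The transmit items of $S$ lie in one cell, and so do the receive items of $D$. Lemma 3 now gives $A_S=[0,C)$ and $Z_D=[0,q-C)$.

*Part 2.* Equation (1) gives $|A_v|=|B_v|$. The list of $v$ is divided between cells at no more than one place, so at least one of its halves lies in a single cell. By Lemma 3, one of the following holds:

- $B_v$ is an interval $[q-a,q)$, and $A_v$ is a union of at most two intervals;
- $A_v$ is an interval $[0,a)$, and $B_v$ is a union of at most two intervals.

In the second case we use that $B_v$ is the complement of a set of the form $[0,\alpha)\cup[\tau,\tau')$. In either case, the increasing bijection from $B_v$ to $A_v$ consists of at most two block moves.

*Part 3.* Let $m[t]$ be the bits sent by the source in slot $t$, and let $o[t]$ be the bits read by the destination. Let $s[t]\in\mathbb F_2^\kappa$ be the bits that the relays send on their sets $A_v$, so that $\kappa\le(N-2)q$ and $s[0]=0$. Set all three sequences to zero for $t<0$. The vector $s[t+1]$ lists the bits read by the relays in slot $t$. By Lemma 2, there is therefore a fixed linear bijection $\Phi$ with
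$$\Phi(s[t],m[t])=(s[t+1],o[t])\qquad\text{for all }t.$$

We claim that $o[0]=\dots=o[\kappa]=0$ implies $m[0]=0$. The vectors $s[1],\dots,s[\kappa+1]$ are dependent, so
$$\sum_{j=1}^{J}c_j\,s[j]=0$$
for some $J\le\kappa+1$ with $c_J=1$. Suppose that $\sum_jc_js[j-i]=0$ for some $i\ge0$. Then
$$\Phi\Big(\sum_jc_js[j-i-1],\ \sum_jc_jm[j-i-1]\Big)=\Big(0,\ \sum_jc_jo[j-i-1]\Big)=0.$$
Since $\Phi$ is injective, both sums on the left vanish. By induction this holds for every $i\ge0$. Taking $i=J-1$ gives $m[0]=0$, as claimed.

By linearity, $o[0],\dots,o[\kappa]$ determine $m[0]$, whatever the later messages are. The destination subtracts the contribution of $m[0]$ from all its observations. As the system is time-invariant, the same argument recovers $m[1]$ one slot later, and so on.

*Part 4.* In a layered network, the bijection of Lemma 2 is block diagonal, with one block for each pair of consecutive layers. Every block is therefore square and nonsingular. Since $|A_S|=C$ and $|A_v|=|B_v|$ at the relays, every block has order $C$. A nonzero term of its determinant gives a perfect matching of edges between the levels concerned. Joining these matchings through the maps $\varphi_v$ gives the required paths. ∎

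The shift structure of the links is essential. Suppose that arbitrary binary matrices were allowed and that $q$ is even. Consider a single relay that hears only the even levels and is heard only on $[0,q/2)$. To carry $q/2$ bits, it must fill each of these $q/2$ levels from an even level, and no block move can fill two of them.

### C. One Shift Is Not Enough

**Theorem 3.** For every integer $m\ge1$, there is a layered shift network with $N=O(m^24^m)$ nodes and capacity $C\ge m^22^m$ that has the following property. If each relay applies one fixed masked shift, then every achievable rate is at most $10m2^m$. In particular, the rate is at most $10C/m=O(C/\log N)$.

*Proof.* The network is built from chains of relays. With two blocks per relay, a chain can serve $m$ exits at once. With one shift per relay, it can avoid colliding with the parallel chains at only one exit.

*The network.* Put $\Lambda=2^m$ and $b_j=2^{m-j}$. Call a link *strong* if its gain is $q$. There are *hubs* $H_p$ for $0<p<\Lambda$. We also write $H_p=S$ for $p\le0$ and $H_p=D$ for $p\ge\Lambda$. For each integer $p$ with $-\Lambda<p<\Lambda$, add the following nodes and links.

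- For each $1\le i\le m$, add a *chain* $v_{p,i,0},\dots,v_{p,i,m}$. A strong link goes from $H_p$ to $v_{p,i,0}$. For $1\le j\le m$, a link of gain $b_{j-1}=2b_j$ goes from $v_{p,i,j-1}$ to $v_{p,i,j}$.
- For each $1\le j\le m$ with $p+2^j>0$, add a *collector* $c_{p,j}$. It has strong links from $v_{p,1,j},\dots,v_{p,m,j}$, and a strong link to $H_{p+2^j}$.

To make the network layered, put $\ell_p=(p+\Lambda)(m+3)$. Place $S$ in layer $0$, $D$ in layer $\ell_\Lambda$, and the hub $H_p$ in layer $\ell_p$ for $0<p<\Lambda$. Place $v_{p,i,j}$ in layer $\ell_p+j+1$ and $c_{p,j}$ in layer $\ell_p+j+2$.

All links go forward, and only links that leave $S$ or a collector can skip layers. Replace each of those by a path of strong links through new relays. There are $O(m\Lambda)$ such paths, each of length $O(m\Lambda)$, so $N=O(m^24^m)$.

Finally, take $q$ large enough to reserve $m\Lambda$ levels for each strong link. The reserved sets are to be disjoint from one another and from $[0,\Lambda)$.

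*The capacity.* For every collector $c_{p,j}$ and every $i$, route $b_j$ bits from $H_p$ along chain $(p,i)$ to $c_{p,j}$, and from there to $H_{p+2^j}$.

The link from $v_{p,i,j}$ to $v_{p,i,j+1}$ then carries at most $b_{j+1}+\dots+b_m<b_j$ bits. These fit on the levels $[0,b_j)$ that the link delivers. Each strong link carries at most $m\Lambda$ bits and uses its reserved levels. A node with a strong incoming link has only strong incoming links, so these bits arrive without interference.

Each hub $H_p$ with $0<p<\Lambda$ receives $m\sum_jb_j$ bits and sends the same number. The routes therefore form a flow from $S$ to $D$. For each $j$, exactly $2^j$ collectors $c_{p,j}$ lead to $D$. Hence
$$C\ \ge\ \sum_{j=1}^m2^j\,m\,b_j=m^2\Lambda.$$

*The bound for one shift.* Fix a scheme in which each relay applies a masked shift. Call a transmit level of a node *live* if it is nonzero in some slot for some message. For $j\ge1$, the node $v_{p,i,j}$ hears only $2b_j$ consecutive levels. Its live levels therefore lie in an interval of length $2b_j$.

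Call this node *low* if it has a live level but none in $[0,b_j)$. If it is not low, all its live levels lie in $[0,3b_j)$. If it is low, the next node of its chain hears only zeros, and the rest of the chain is silent. Each chain therefore contains at most one low node. Let $\lambda_{p,j}$ be the number of indices $i$ for which $v_{p,i,j}$ is low. Then
$$\sum_{j=1}^m\lambda_{p,j}\le m\qquad\text{for every }p. \tag{2}$$
Strong links do not shift. So the word received by $c_{p,j}$ is supported on a fixed set of at most $(3+2\lambda_{p,j})b_j$ levels.

Fix an integer $a\in[0,\Lambda)$. Every path from $S$ to $D$ passes through a collector $c_{p,j}$ with $p\le a<p+2^j$. The observations of $D$ thus depend on the message only through the words received by these collectors. Any achievable rate $\mathsf R$ therefore satisfies
$$\mathsf R\le\sum_{(p,j):\ p\le a<p+2^j}(3+2\lambda_{p,j})\,b_j.$$

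Sum this inequality over the $\Lambda$ values of $a$. A pair $(p,j)$ is counted at most $2^j$ times, and $2^jb_j=\Lambda$. There are fewer than $2\Lambda$ values of $p$, so (2) gives
$$\Lambda\mathsf R\le\Lambda\sum_{p}\sum_{j=1}^m(3+2\lambda_{p,j})\le\Lambda\cdot2\Lambda\cdot5m.$$
Thus $\mathsf R\le10m\Lambda$. ∎

## V. Conclusions

Two block moves per relay attain the unicast capacity of every full-duplex shift network, while one masked shift per relay guarantees no constant fraction of it. The two-block scheme needs no time expansion, and it can be computed in time polynomial in $N$ and nearly linear in $q$.

Two questions remain. We do not know whether one shift per relay always achieves an $\Omega(1/\log N)$ fraction of the capacity, which would match Theorem 3. Also, the gains and the two-block scheme each take only $O(N^2\log q)$ bits to write down, and our running time is pseudo-polynomial in this size. We do not know whether such a scheme can be found in time polynomial in $N$ and $\log q$.
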